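# Unconditional Lower Bounds for Solving Extensive-Form Games with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large extensive-form games are solved by algorithms that repeatedly traverse a tree too big to store. Stable-predictive CFR improved the convergence rate of counterfactual regret minimization to $O(T^{-3/4})$ in the number $T$ of traversals, and first-order methods attain $O(T^{-1})$. Practical CFR variants often do better still, and matrix games are now known to admit the rate $\tilde O(T^{-3/2})$. We show that in extensive-form games the rate $T^{-1}$ cannot be beaten. In games with at most $N$ leaves, $\sqrt N$ sequences and $H$ moves per player, every randomized algorithm with $N^{1-\delta}$ bits of memory needs $(\log N)^{\Omega(H)}/\varepsilon$ depth-first traversals to find an $\varepsilon$-equilibrium, or even to estimate the value. This holds for $2\le H\le(\log N)^{0.99}$ and down to polynomially small $\varepsilon$. The algorithm may compute anything during a traversal, and no complexity assumption is used. One move per player already forces $\Omega(1/\varepsilon)$ traversals, and in deep games constant accuracy takes $N^{\Omega(1/\log\log N)}$. A variant of stable-predictive CFR matches the main bound up to the constant in the exponent.

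## 1 Introduction

*Counterfactual regret minimization* (CFR) (Zinkevich et al., 2007) can solve very large zero-sum *extensive-form games* (EFGs) because its memory scales with the size of a strategy, which may be far smaller than the game tree. Each iteration pays for this by walking the tree again. Much work has therefore gone into reducing the number of iterations. Farina, Kroer, Brown and Sandholm (2019) obtained the rate $O(T^{-3/4})$ by making every local regret minimizer stable and predictive. Their benchmark was the $O(T^{-1})$ rate of first-order methods (Hoda et al., 2010), which has remained the target of later work (Fan et al., 2024; Zhang et al., 2025).

Their paper raises two questions about the limits of this program. First, it allows arbitrary predictions, and it notes that Discounted CFR (Brown and Sandholm, 2019) often converges faster than $T^{-1}$. Could better predictions, or any other use of a traversal, beat $T^{-1}$ in the worst case? Second, its stability parameters shrink exponentially with depth. Does an exponential cost of depth come from the method, or from the games?

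Known lower bounds do not decide these questions. The classical $\Omega(T^{-1})$ bounds concern no-regret dynamics (Daskalakis et al., 2015) or Euclidean saddle-point problems (Ouyang and Xu, 2021). For matrix games, $T^{-1}$ is in fact not optimal. Karmarkar et al. (2026) solve them with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products, matching lower bounds of Kornowski and Shamir (2025) and Wu and Fang (2026). Moreover, those lower bounds apply only to algorithms that see the game through gradients, whereas a traversal exposes every payoff.

We answer both questions for all algorithms that traverse the tree depth first and cannot store nearly all of it. For games with at most $N$ leaves, and memory $N^{1-\delta}$, we prove the following.

- Accuracy $\varepsilon$ requires $\Omega(1/\varepsilon)$ traversals, even in games of size $\mathrm{poly}(1/\varepsilon)$ where each player moves once.
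- With $H$ moves per player, the optimal number of traversals is $(\log N)^{\Theta(H)}/\varepsilon$, in the range stated in Corollary 1.
- With no bound on depth, a fixed constant accuracy requires $N^{\Omega(1/\log\log N)}$ traversals.

The hard games have at most $\sqrt N$ sequences, so the memory allowance is nearly the square of what CFR uses.

The value of each hard game encodes the end of a long chain of pointers. The players first narrow a dispute about the chain to a short segment. This stage adapts the private-coin search of Feige and Kilian (1997). They then settle the dispute in a single move, with an information structure like that of the electronic mail game (Rubinstein, 1989). The main difficulty is perfect recall: a player who names two pointers has so many sequences that the memory of CFR could hold the entire input. In our games each player names only one, and a fingerprint hidden from one of the players connects the two stages.

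The pointers are hard to follow for reasons of communication complexity. We use the four-party structure of hidden-pointer chasing (Assadi et al., 2019), which builds on Nisan and Wigderson (1993). We replace its set-intersection gadget with the $\ell_\infty$ gadget analyzed by Bar-Yossef et al. (2004), because expected payoffs are sums and our games tolerate very little noise.

The lower bound is our main contribution. To show that it is tight, we also give a local regret minimizer for CFR. It combines regularization toward several past iterates, as in Karmarkar et al. (2026), with slowing down when regret is negative, as in Soleymani et al. (2025). Its stability property is related to the trajectory bound of Zhang et al. (2024) and to learning with few distinct experts (*A Few Experts Suffice*, 2026).

Our results count traversals and do not bound running time. The hard game also depends on $\varepsilon$. This is unavoidable, since any fixed game can be solved at a linear rate governed by its condition number (Gilpin et al., 2012).

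**Notation.** Logarithms are natural unless marked otherwise, and $[n]=\{1,\dots,n\}$. For distributions $P,Q$ we write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy, and $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use the standard inequalities $\mathrm{TV}\le h$ and $h^2\le \mathrm{KL}$. Mutual information is denoted by $I$.

## 2 Extensive-Form Games and Traversal Solvers

We consider two-player zero-sum EFGs with perfect recall and leaf payoffs in $[-1,1]$. A *sequence* is a pair consisting of a decision point (information set) and an action available there. In sequence form the game is $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}x^\top Ay$. The *residual* of a strategy profile is

$$\xi(x,y)=\max_{y'\in\mathcal Y}x^\top Ay'-\min_{x'\in\mathcal X}x'^\top Ay .$$

If $\xi(x,y)\le\varepsilon$, then $x^\top Ay$ is within $\varepsilon$ of the value of the game.

By a *tree* we mean all of a game except its payoffs, including its information sets and chance probabilities. Let $\mathcal G(N,H)$ be the class of trees with at most $N$ leaves and at most $\sqrt N$ sequences, in which each player moves at most $H$ times on every path.

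**Definition 1 (Traversal solver).** Fix a tree, and take the leaf payoffs as the input. A *$(T,S)$-traversal solver* is a randomized algorithm with the following properties on every input.

- *Access.* It makes at most $T$ depth-first walks from the root, and reads a payoff when it visits the corresponding leaf. It may order children adaptively and skip subtrees.
- *Memory.* Its state has at most $S$ bits. Each step is an arbitrary function of the state, the position in the walk, the payoff just read and a random string. The output is a function of the final state and the random string.

The solver is *$\varepsilon$-accurate* if, on every input, it outputs a profile of residual at most $\varepsilon$ with probability at least $2/3$.

One traversal evaluates both gradients $Ay$ and $A^\top x$. The definition therefore covers finite-precision implementations of CFR variants and first-order methods, with any predictions computed from what is in memory. It also allows pruning, updates in the middle of a walk, sketching, and storing sampled payoffs.

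**Theorem 1.** *For every $\delta\in(0,1/4]$ there is $c_\delta>0$ with the following property. Let $H\ge1$ and $b\ge2$ be integers, let $0<\varepsilon\le1/600$, and suppose that*

$$bH\log(bH)+\log(1/\varepsilon)\le c_\delta\log N. \tag{1}$$

*Then $\mathcal G(N,H)$ contains a tree on which every $\varepsilon$-accurate $(T,N^{1-\delta})$-traversal solver has*

$$T>\frac{b^{H-1}}{400\,\varepsilon}.$$

*The same bound holds for solvers that only estimate the value to within $\varepsilon$, with probability at least $2/3$.*

Taking $H=1$ and $b=2$ gives the bound $\Omega(1/\varepsilon)$ with $N=\mathrm{poly}(1/\varepsilon)$. Taking $b=2$, $\varepsilon=1/600$, and $H$ a small multiple of $\log N/\log\log N$ gives the bound $N^{\Omega(1/\log\log N)}$. Sections 3 and 4 prove the theorem.

## 3 Pointer Chasing with Additively Shared Tables

Fix integers $n,K\ge1$ and $M\ge2$. The elements of $[n]$ are called *labels*. Draw independent, uniformly random functions $\pi_1,\dots,\pi_K:[n]\to[n]$. Starting from a fixed label $z_0$, define the pointers $z_k=\pi_k(z_{k-1})$.

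We encode $\pi_k$ in two tables $U_k,V_k\in\{0,\dots,M\}^{n\times n}$. Consider the staircase

$$\sigma(w)=(\lceil w/2\rceil,\lfloor w/2\rfloor),\qquad w=0,\dots,2M,$$

which runs from $(0,0)$ to $(M,M)$. For every cell $e=(k,a,i)$, independently draw a uniform $W_e\in\{0,\dots,2M-1\}$ and a uniform bit $\beta_e$. Set

$$\big(U_k(a,i),V_k(a,i)\big)=\begin{cases}(M,0)&\text{if }i=\pi_k(a),\\ \sigma(W_e+\beta_e)&\text{otherwise.}\end{cases}$$

The encoding has two useful properties. First,

$$\left|\frac{U_k(a,i)-V_k(a,i)}{M}-\mathbf 1[i=\pi_k(a)]\right|\le\frac1M. \tag{2}$$

Second, each step of the staircase changes just one coordinate. Hence $U$ and $V$ are independent given $(W,\pi)$.

The tables are divided among four parties. The two members of the *odd team* hold $(U_k)_{k\text{ odd}}$ and $(V_k)_{k\text{ odd}}$, respectively. The *even team* holds the remaining tables in the same way. The parties write on a shared blackboard, whose contents determine who writes next.

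Protocols in this section are deterministic and are defined on all tables with entries in $\{0,\dots,M\}$. We use their *rectangle property*: the inputs that produce a given transcript form a product of four sets, one per party.

We first show that a short transcript says little about a typical pointer, however many rounds it has.

**Lemma 1.** *Let $\Pi$ be the transcript of a protocol that always writes at most $S$ bits. For every $k$,*

$$\frac1n\sum_{a\in[n]}\mathbb E\,\mathrm{TV}\big(\mathrm{law}(\pi_k(a)\mid\Pi),\ \mathrm{uniform}\big)\le\frac{24M\sqrt S}{n}.$$

*Proof.* Fix $a$, and let $Q_i$ be the law of $\Pi$ given $\pi_k(a)=i$. For $i'\ne i$, let $Q_{ii'}$ be the law obtained if, in addition, the cell $e=(k,a,i')$ is overwritten with $(M,0)$. This input distribution is symmetric in $i$ and $i'$, so $Q_{ii'}=Q_{i'i}$.

For all $i,i'$, let $I_{aii'}$ be the value of $I(\Pi;\beta_{(k,a,i')}\mid W,\pi)$ conditioned on the event $\pi_k(a)=i$. We claim that for $i\ne i'$,

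$$\mathrm{TV}(Q_i,Q_{ii'})\le12M\sqrt{I_{aii'}}. \tag{3}$$

Let $Z$ consist of $\pi$ and all of $W$ except $W_e$. Fix a value of $Z$ with $\pi_k(a)=i$. Let $P_{uv}$ be the conditional law of $\Pi$ when cell $e$ is overwritten with $(u,v)$. The remaining entries of $U$ are conditionally independent of those of $V$. By the rectangle property, we can therefore write $\sqrt{P_{uv}(\tau)}=\phi_u(\tau)\psi_v(\tau)$ with nonnegative factors. Thus

$$\sum_\tau\sqrt{P_{00}P_{M0}}+\sum_\tau\sqrt{P_{0M}P_{MM}}=\sum_\tau\phi_0\phi_M(\psi_0^2+\psi_M^2)\ge2\sum_\tau\sqrt{P_{00}P_{MM}}.$$

The second sum on the left is at most $1$. Since $h^2(P,Q)=2-2\sum\sqrt{PQ}$, we obtain

$$h(P_{00},P_{M0})\le\sqrt2\,h(P_{00},P_{MM}).$$

Put $h_w=h(P_{\sigma(w)},P_{\sigma(w+1)})$ and $D_Z=\sum_{w=0}^{2M-1}h_w$. By the triangle inequality, for every $w\in\{0,\dots,2M\}$,

$$\mathrm{TV}(P_{\sigma(w)},P_{M0})\le(1+\sqrt2)D_Z\le3D_Z.$$

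Averaging over $Z$, $W_e$ and $\beta_e$ gives $\mathrm{TV}(Q_i,Q_{ii'})\le3\,\mathbb ED_Z$.

Given $Z$ and $W_e=w$, the information between $\Pi$ and $\beta_e$ is the average relative entropy of $P_{\sigma(w)}$ and $P_{\sigma(w+1)}$ from their midpoint. By $h^2\le\mathrm{KL}$ and the triangle inequality, this is at least $h_w^2/4$. Jensen's inequality gives $\mathbb ED_Z\le4M\sqrt{I_{aii'}}$, which proves (3).

The term of the lemma that belongs to $a$ equals the average over $i$ of $\mathrm{TV}(Q_i,\mathrm{law}(\Pi))$. By convexity, the identity $Q_{ii'}=Q_{i'i}$, and (3), it is at most

$$\frac1{n^2}\sum_{i,i'}\mathrm{TV}(Q_i,Q_{i'})\le\frac{24M}{n^2}\sum_{i,i'}\sqrt{I_{aii'}}.$$

Finally, the bits $\beta_e$ are independent given $(W,\pi)$, so

$$\frac1n\sum_{a,i,i'}I_{aii'}=\sum_{a,i'}I(\Pi;\beta_{(k,a,i')}\mid W,\pi)\le I(\Pi;\beta\mid W,\pi)\le S.$$

The average of $I_{aii'}$ over all three indices is therefore at most $S/n^2$. Jensen's inequality completes the proof. ∎

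Say that a protocol *runs in phases* if only the odd team writes in phases $1,3,5,\dots$ and only the even team writes in phases $2,4,6,\dots$. Within a phase, the two members of the team may exchange any number of messages.

**Lemma 2.** *Let $\chi:[n]\to\{0,1\}$ take each value on half of the labels. Suppose that a protocol runs in at most $K-1$ phases and writes at most $S$ bits. Then any function of its transcript equals $\chi(z_K)$ with probability at most*

$$\frac12+\frac{24KM\sqrt{S+2KnM}}{n}.$$

*Proof.* Add empty phases so that there are exactly $K-1$. At the end of phase $j$, let the active team also write row $z_{j-1}$ of $U_j$ and of $V_j$. This reveals $z_j$. (On an input where the row does not have exactly one cell $(M,0)$, the parties continue with a default label.) The extended protocol writes at most $S'=S+2KnM$ bits.

Let $\Pi_j$ be its transcript after phase $j$, and define

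$$\Delta_j=\mathbb E\,\mathrm{TV}\big(\mathrm{law}(z_{j+1}\mid\Pi_j),\ \mathrm{uniform}\big).$$

Then $\Delta_0=0$.

The inputs of the two teams are independent. By the rectangle property, they remain independent given $\Pi_{j-1}$. The messages of phase $j$ depend only on $\Pi_{j-1}$ and on the input of the team that does not hold $\pi_{j+1}$. Hence $\pi_{j+1}$ has the same law given $\Pi_j$ as given $\Pi_{j-1}$.

Write $\rho(a)=\mathrm{TV}(\mathrm{law}(\pi_{j+1}(a)\mid\Pi_{j-1}),\mathrm{uniform})\in[0,1]$. Since $\Pi_j$ determines $z_j$,

$$\Delta_j=\mathbb E\sum_a\Pr[z_j=a\mid\Pi_{j-1}]\,\rho(a)\le\Delta_{j-1}+\mathbb E\,\frac1n\sum_a\rho(a)\le\Delta_{j-1}+\frac{24M\sqrt{S'}}n.$$

The last step applies Lemma 1 to $\Pi_{j-1}$. Summing over $j$ bounds $\Delta_{K-1}$, and any guess succeeds with probability at most $1/2+\Delta_{K-1}$. ∎

## 4 Pointer Chasing as a Zero-Sum Game

We now construct a game whose value reveals $\chi(z_K)$. The maximizing player, *Prover*, defends the claim $\chi(z_K)=1$. The minimizing player, *Skeptic*, contests it.

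### 4.1 Construction

Let $B$ be an odd positive integer, and put $K=Bb^{H-1}$ and $M=10(B+2)$. Let $\mathbb F$ be a field whose size $q$ is a power of two with $20bH\le q<40bH$. Identify labels with $d\times d$ matrices over $\mathbb F$, so that $n=q^{d^2}$ is even. Fix a function $\chi$ as in Lemma 2. We choose $B$ and $d$ in Section 4.3.

For a label $a$ and a point $p=(u,w)\in\mathbb F^d\times\mathbb F^d$, write $a(p)=u^\top aw$. Two distinct labels agree at a uniform point with probability at most $2/q$.

Given points $p,p'$, the *fingerprint* of $a$ is the polynomial $a(p+Xp')$. It has degree at most two in $X$, and its $X^2$ coefficient is $a(p')$.

The game has four stages. Players remember all their own moves and observations.

1. **Party.** At the root, chance selects one of the four parties uniformly. Neither player observes the selection.

2. **Secrets.** Chance draws $p,p'\in\mathbb F^{2d}$ and $\gamma\in\mathbb F$, independently and uniformly. Prover observes $(p,p')$. Skeptic observes $r=p+\gamma p'$.

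3. **Search.** The current interval is initially $[0,K]$. The following is repeated $H-1$ times.
   - The interval is cut into $b$ equal parts at $k_0<\dots<k_b$.
   - For each $k\in\{k_1,\dots,k_{b-1}\}$, Prover names a polynomial $f_k$ of degree at most two, claiming that it is the fingerprint of $z_k$. This is a single move.
   - Skeptic observes only the values $f_k(\gamma)$, and selects one part as the new interval. Prover observes the selection.

   The search ends with an interval $[s,s+B]$.

4. **Test.** Among the positions $0,\dots,B$, the even ones belong to Skeptic and the odd ones to Prover. Chance draws a test $i\in\{0,\dots,B+1\}$ uniformly. For each position $j\in\{i-1,i\}\cap\{0,\dots,B\}$, its owner is told $j$ and names a label $a_j$. The owner sees neither $i$ nor the other player's label.

Each test has an indicator of success.

- For $s>0$, let $g_0=1$ when $a_0(p')$ equals the $X^2$ coefficient of $f_s$. For $s=0$, let $g_0=1$ when $a_0=z_0$.
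- For $1\le i\le B$, let $g_i=\mathbf 1[a_i=\pi_{s+i}(a_{i-1})]$.
- For $s+B<K$, let $g_{B+1}=1$ when the fingerprint of $a_B$ is $f_{s+B}$. For $s+B=K$, let $g_{B+1}=\chi(a_B)$.

Prover's payoff is $-g_0/4$ in test $0$ and $g_{B+1}/4$ in test $B+1$. In test $i\in[B]$, with $k=s+i$, it is

$$(-1)^{i+1}\cdot\begin{cases}U_k(a_{i-1},a_i)/M&\text{if the selected party holds }U_k,\\ -V_k(a_{i-1},a_i)/M&\text{if the selected party holds }V_k,\\ 0&\text{otherwise.}\end{cases}$$

The tree does not depend on the tables, and each player moves at most $H$ times. Each party can compute all the payoffs in its own subtree of the root.

### 4.2 Proof of Correctness

Fix tables from the support of the distribution of Section 3, and fix a pure strategy for each player. The secrets then determine the search and all the labels $a_0,\dots,a_B$. In particular, the same label $a_j$ is used in tests $j$ and $j+1$, because its owner cannot tell these tests apart.

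Average over the party and the test. By (2) and the choice of $M$, Prover's expected payoff lies in the interval

$$\left[\frac{\mathbb E[G]-0.1}{4(B+2)},\ \frac{\mathbb E[G]+0.1}{4(B+2)}\right],\qquad\text{where}\quad G=\sum_{i=0}^{B}(-1)^{i+1}g_i+g_{B+1}. \tag{4}$$

The expectation is over the secrets.

Call $a_j$ *correct* if $a_j=z_{s+j}$, and let $c_j$ be the indicator of this event. For $i\in[B]$ we have

$$c_{i-1}=1\ \Rightarrow\ g_i=c_i,\qquad\qquad c_i=1\ \Rightarrow\ g_i\ge c_{i-1}. \tag{5}$$

**Lemma 3.** *If $\chi(z_K)=1$, the value of the game is at least $\frac1{5(B+2)}$.*

*Proof.* Let Prover always name true fingerprints and correct labels. Fix any pure strategy of Skeptic. Then $g_{B+1}=1$. For even $i$ with $2\le i\le B-1$, (5) gives $g_{i+1}-g_i\ge c_i-c_i=0$. It also gives $g_1\ge c_0$. Hence

$$G\ge1+c_0-g_0.$$

So $G\ge0$ always, and $G\ge1$ unless an incorrect $a_0$ passes test $0$. That requires $s>0$ and $a_0(p')=z_s(p')$.

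Skeptic's observations in the search are $r$ and values $z_k(r)$. Therefore $s$ and $a_0$ are functions of $r$. Since $p$ is uniform, $r$ is independent of $p'$. An incorrect $a_0$ thus passes with probability at most $2/q\le0.1$. We obtain $\mathbb E[G]\ge0.9$, and (4) gives the claim. ∎

**Lemma 4.** *If $\chi(z_K)=0$, the value of the game is at most $\frac1{20(B+2)}$.*

*Proof.* In each search round, let Skeptic select $[k_{i-1},k_i]$ for the first $i\in[b-1]$ with $f_{k_i}(\gamma)\ne z_{k_i}(r)$, or the last part if there is no such $i$. Let Skeptic name correct labels. Fix any pure strategy of Prover.

The claim attached to the right endpoint is false initially, and Skeptic's rule keeps it false. A correct $a_B$ therefore fails test $B+1$. Since $g_B=c_B$, we have $g_B+g_{B+1}\le1$. For odd $i\le B-2$, (5) gives $g_i-g_{i+1}\le0$. Hence

$$G\le1-g_0.$$

It remains to bound the probability that $g_0=0$. Consider an idealized search against the same strategy of Prover, in which Skeptic compares each whole polynomial $f_k$ with the true fingerprint. This search does not depend on $\gamma$. It ends either with $s=0$ or with $f_s$ equal to the fingerprint of $z_s$.

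The idealized search contains at most $bH$ false polynomials. Each agrees with the true fingerprint at $\gamma$ with probability at most $2/q$. If none agrees, the real search coincides with the idealized one, and then $g_0=1$. Thus $\mathbb E[G]\le2bH/q\le0.1$, and (4) gives the claim. ∎

### 4.3 Choice of Parameters

*Proof of Theorem 1.* Let $B$ be the largest odd integer with $B+2\le1/(30\varepsilon)$. Then $B\ge17$ and $B\ge1/(50\varepsilon)$. The bounds of Lemmas 3 and 4 differ by

$$\frac3{20(B+2)}>4\varepsilon.$$

An estimate of the value with error at most $2\varepsilon$ therefore determines $\chi(z_K)$.

*Size of the tree.* Put $J=(B+2)q^{4bH}$, so that $K\le J$, $M\le J$ and $J>100$. Let $d$ be the largest integer with $n=q^{d^2}\le N^{1/2-\delta/8}$.

By (1), $\log q\le\log J=O(c_\delta\log N)$. Taking $c_\delta$ small thus makes $d$ as large as we wish. Since $q^{4d}=n^{4/d}$ and $n^{(1+1/d)^2}>N^{1/2-\delta/8}$, we can ensure that

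$$J\le N^{\delta/20},\qquad q^{4d}\le N^{\delta/20},\qquad n\ge N^{1/2-\delta/4}. \tag{6}$$

The number of histories up to and including the choice of the test is

$$4q^{4d+1}\big(q^{3(b-1)}b\big)^{H-1}(B+2)\le Jq^{4d}\le N^{\delta/10}.$$

At most two labels follow, so there are at most $N^{\delta/10}n^2\le N$ leaves. A sequence is determined either by a prefix of stages 2 and 3, or by a full history of those stages together with one position and one label. Hence there are at most $N^{\delta/10}n\le\sqrt N$ sequences. The tree belongs to $\mathcal G(N,H)$.

*Simulation.* Suppose that an $\varepsilon$-accurate solver uses $T\le K/8$ traversals. Fix its random string so that it succeeds with probability at least $2/3$ over the random tables.

A depth-first walk enters each subtree of the root at most once. The party that owns the subtree can simulate the entire visit and then write the solver's state on the blackboard. No payoff is read between visits, so all parties know which subtree comes next. At the end they all know the output.

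If the output is a profile, each party writes its subtree's contribution to the expected payoff, to within $\varepsilon/4$. Whether the solver outputs a profile or a value estimate, the transcript now gives the value to within $2\varepsilon$ whenever the solver succeeds. It therefore predicts $\chi(z_K)$ with probability at least $2/3$.

The protocol has at most $4T+4$ messages, each of at most $N^{1-\delta}$ bits. Grouping consecutive messages of the same team gives at most $4T+5\le K-1$ phases. The total length is $S\le KN^{1-\delta}$. Since $nM\le\sqrt N$, we have $S+2KnM\le3KN^{1-\delta}$. By Lemma 2 and (6), the success probability exceeds $1/2$ by at most

$$24J^2\sqrt{3J}\,N^{-\delta/4}\le42J^{-5/2}<\frac16.$$

This is a contradiction. Hence $T>K/8\ge b^{H-1}/(400\varepsilon)$. ∎

The proof uses the memory bound only when the solver crosses the root. It therefore applies to distributed solvers as well. Four machines that each store one subtree of the root, with unlimited local memory and time, need $\Omega(b^{H-1}/\varepsilon)$ rounds of $N^{1-\delta}$-bit messages.

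## 5 A Matching Variant of Stable-Predictive CFR

Farina et al. (2019) bound every step of a local regret minimizer, and tune the bound to its location in the tree. We instead bound its whole trajectory, and use the same minimizer everywhere. For a real sequence $f=(f^1,\dots,f^T)$, let

$$\|f\|_V=\max_t|f^t|+\Big(\sum_{t=2}^T(f^t-f^{t-1})^2\Big)^{1/2}.$$

This is a norm. The product rule for differences gives $\|fg\|_V\le\|f\|_V\|g\|_V$.

A predictive regret minimizer on a simplex receives a prediction $m^t$, chooses a distribution $x^t$, and then observes a loss vector $\ell^t$. Its regret is $R^T=\max_{\tilde x}\sum_t\langle\ell^t,x^t-\tilde x\rangle$. We write $x(a)$ for the sequence $(x^t(a))_{t\le T}$.

**Definition 2.** A predictive regret minimizer is *$(L,\zeta)$-trajectory-stable-predictive* if the following hold for all losses and predictions with entries in $[-1,1]$.

- *Stability.* $\sum_a\|x(a)\|_V\le L$.
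- *Prediction bound.* $R^T\le L(\zeta+\mathcal E)$, where $\mathcal E=\max_a\big(\sum_t(\ell^t(a)-m^t(a))^2\big)^{1/2}$.

**Theorem 2.** *On a simplex with at most $N$ actions there is an $(L,\frac1{NT})$-trajectory-stable-predictive regret minimizer with $L=O(\log^4(2NT))$. It stores $O(\log(2NT))$ real numbers per action.*

The construction and its analysis are in the appendix.

We place this minimizer at every decision point $j$ of both players. Its loss vector is the counterfactual loss

$$\hat\ell_j^t(a)=\sum_{v\text{ below }(j,a)}\mathrm{ch}(v)\,u(v)\prod_{(j',a')}x^t_{j'}(a'). \tag{7}$$

Here $v$ ranges over leaves, $\mathrm{ch}(v)$ is the product of the chance probabilities on the path to $v$, and $u(v)$ is the player's loss. The product runs over all the opponent's moves on that path and the player's own moves after $(j,a)$. These losses lie in $[-1,1]$.

We allow each entry to be observed with an error of at most $1/(NT)$, and clip it to $[-1,1]$. The prediction is the previously observed loss vector, or zero in the first round.

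**Theorem 3.** *Consider a game with at most $N$ leaves, at most $N$ sequences, and at most $H$ moves per player on every path. After $T$ iterations, the average sequence-form strategies of this algorithm have residual at most $12HL^{2H+1}/T$.*

*Proof.* By stability, every decision point $j$ has a distribution $\nu_j$ such that $\|x_j(a)\|_V\le L\nu_j(a)$ for all $a$. Let $w_j$ be the probability of reaching $j$ when its owner plays toward $j$ and the opponent plays according to $\nu$.

Each product in (7) has at most $2H$ factors, and $L\ge1$. Submultiplicativity gives

$$\|\hat\ell_j(a)\|_V\le L^{2H}\sum_{v\text{ below }(j,a)}\mathrm{ch}(v)\prod_{(j',a')}\nu_{j'}(a')=L^{2H}w_j.$$

The observation errors add at most $2/N$ to $\mathcal E$, so $\mathcal E\le L^{2H}w_j+2/N$ at $j$. They also change the regret itself by at most $2/N$. The counterfactual regret therefore satisfies

$$\hat R_j^T\le L^{2H+1}w_j+5L/N.$$

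We now use the CFR decomposition (Zinkevich et al., 2007; Farina et al., 2019, Lemmas 1 and 2). It states that a player's regret is at most the maximum, over that player's pure strategies, of the sum of $\hat R^T_j$ over the decision points that the strategy can reach.

For a fixed pure strategy, the sum of the corresponding $w_j$ is the expected number of moves it makes against $\nu$. This is at most $H$. Each player's regret is thus at most $HL^{2H+1}+5L\le6HL^{2H+1}$. The residual of the average profile is the sum of the two regrets divided by $T$. ∎

Together, Theorems 1 and 3 determine the number of traversals.

**Corollary 1.** *Fix $\delta\in(0,1/4]$. There is $c>0$ such that the following holds for all large $N$, all $2\le H\le(\log N)^{0.99}$ and all $N^{-c}\le\varepsilon\le1/600$. The least $T$ for which every tree in $\mathcal G(N,H)$ has an $\varepsilon$-accurate $(T,N^{1-\delta})$-traversal solver is*

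$$\frac{(\log N)^{\Theta(H)}}{\varepsilon}.$$

*Proof.* Take $c=\min\{c_\delta/2,1/10\}$. For the lower bound, apply Theorem 1 with $b=\lfloor(\log N)^{0.005}\rfloor$.

For the upper bound, Theorem 3 gives $T=(\log N)^{O(H)}/\varepsilon\le N^{1/5}$. In each traversal, accumulate the two gradients, rounding each leaf's contribution to a multiple of $1/(N^2T)$. The counterfactual losses computed from these gradients have error at most $1/(NT)$. The rounded gradients determine the whole run. Storing all of them takes $O(T\sqrt N\log N)\le N^{3/4}$ bits. ∎

## 6 Conclusions

We showed that no depth-first solver with $N^{1-\delta}$ bits of memory can improve on the rate $T^{-1}$ in extensive-form games, whatever predictions or other information it extracts from the tree. We also showed that a guarantee that is polylogarithmic in the size of the game must be exponential in its depth. CFR with suitably stable and predictive local minimizers attains both limits, up to the constant in the exponent of $\log N$.

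Three questions remain. We did not determine that constant. At constant accuracy, our bound $N^{\Omega(1/\log\log N)}$ falls short of a fixed power of $N$. Finally, the proof does not cover solvers that read individual leaves in an arbitrary order, for which our instances are easy.

## References

*A Few Experts Suffice: Near-Optimal (Private) Online Learning with Limited Subscriptions.* arXiv:2612.28113, 2026.

S. Assadi, Y. Chen and S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. *STOC*, 2019.

Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

N. Brown and T. Sandholm. Solving imperfect-information games via discounted regret minimization. *AAAI*, 2019.

C. Daskalakis, A. Deckelbaum and A. Kim. Near-optimal no-regret algorithms for zero-sum games. *Games and Economic Behavior*, 2015.

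Z. Fan, C. Kroer and G. Farina. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. *NeurIPS*, 2024.

G. Farina, C. Kroer, N. Brown and T. Sandholm. Stable-predictive optimistic counterfactual regret minimization. arXiv:1902.04982, 2019.

U. Feige and J. Kilian. Making games short. *STOC*, 1997.

A. Gilpin, J. Peña and T. Sandholm. First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. *Mathematical Programming*, 2012.

S. Hoda, A. Gilpin, J. Peña and T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research*, 2010.

I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. Extended version of a *COLT* paper, 2025.

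N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 2021.

A. Rubinstein. The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review*, 1989.

A. Soleymani, G. Piliouras and G. Farina. Faster rates for no-regret learning in general games via cautious optimism. *STOC*, 2025.

W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

B. H. Zhang, I. Anagnostides and T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence: Bridging theory and practice in zero-sum games. arXiv:2510.04407, 2025.

Z. Zhang, W. Zhan, Y. Chen, S. S. Du and J. D. Lee. Optimal multi-distribution learning. *COLT*, 2024.

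M. Zinkevich, M. Johanson, M. Bowling and C. Piccione. Regret minimization in games with incomplete information. *NeurIPS*, 2007.

## Appendix A: Trajectory Stability of the Local Minimizer

We prove Theorem 2. Let $\Lambda=\lceil\log_2(2NT)\rceil$ and $\Gamma=2\Lambda^2$. Define a distribution on lags $k\ge1$ by

$$\omega_k=\frac1{1-2^{-\Lambda}}\sum_{j=1}^{\Lambda}4^{-j}(1-2^{-j})^{k-1}.$$

It is a mixture of geometric distributions, and its mean is at most $2\Lambda$. For $k\le T$, the term with $k<2^j\le2k$ shows that

$$\omega_k\ge\frac1{16k^2}. \tag{8}$$

**The algorithm.** The minimizer runs in epochs $r=0,1,\dots$, with temperatures $\lambda_r=2^r/(NT)$. Within an epoch of temperature $\lambda$, number the rounds from $1$. For $t\le0$, let $\theta^t=0$ and let $y^t$ be uniform. For $t\ge1$, set

$$\bar\theta^t=\sum_{k\ge1}\omega_k\theta^{t-k},\qquad x^t\propto\exp(\bar\theta^t-m^t/\lambda),\qquad\theta^t=\bar\theta^t-\ell^t/\lambda,\qquad y^t\propto\exp(\theta^t).$$

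The decision is $x^t$. The epoch keeps two running sums,

$$P=\sum_t\mathrm{KL}(x^t\|y^t),\qquad Q=\sum_t\sum_{k\ge1}\omega_k\mathrm{KL}(x^t\|y^{t-k}).$$

It ends after the first round in which $P+Q>3\Gamma$.

Both $\bar\theta^t$ and $\sum_k\omega_k\log y^{t-k}$ are combinations of $\Lambda$ exponential moving averages. This gives the stated storage.

**Regret within an epoch.** For any distribution $\tilde x$,

$$\langle\theta^s-\theta^t,x^t-\tilde x\rangle=\mathrm{KL}(\tilde x\|y^s)-\mathrm{KL}(\tilde x\|y^t)+\mathrm{KL}(x^t\|y^t)-\mathrm{KL}(x^t\|y^s).$$

Take $s=t-k$, multiply by $\omega_k$, and sum over $k$ and $t$. The left side becomes the regret of the epoch against $\tilde x$, divided by $\lambda$.

For $s\ge1$, the term $\mathrm{KL}(\tilde x\|y^s)$ has total positive weight at most $1$, and is canceled by its negative occurrence. The terms with $s\le0$ have total weight at most the mean lag, so they contribute at most $2\Lambda\log N\le\Gamma$. Hence the regret of epoch $r$ is at most $\lambda_r(\Gamma+P_r-Q_r)$. For a completed epoch, this is at most $\lambda_r(2P_r-2\Gamma)$.

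Let $r^*$ be the last epoch. Summing over epochs gives

$$R^T\le\Gamma(2\lambda_0-\lambda_{r^*})+2\sum_r\lambda_rP_r. \tag{9}$$

**The number of epochs.** With $e^t=\ell^t-m^t$,

$$\lambda\,\mathrm{KL}(x^t\|y^t)=\langle x^t,e^t\rangle+\lambda\log\sum_ax^t(a)\exp(-e^t(a)/\lambda)\le2\|e^t\|_\infty. \tag{10}$$

Thus $\sum_r\lambda_rP_r\le4T$. Since $R^T\ge-2T$, inequality (9) gives $\lambda_{r^*}\le2\lambda_0+10T$. There are therefore $O(\Lambda)$ epochs.

**Stability.** We need a discrete Sobolev inequality.

**Lemma 5.** *For real numbers $f^0,\dots,f^\tau$ with $\tau\le T$,*

$$\max_t(f^t-f^0)^2\le16\Lambda\sum_{0\le s<t\le\tau}\frac{(f^t-f^s)^2}{(t-s)^2}.$$

*Proof.* Call the sum on the right $F$, and fix $t$. Starting from $\{0,\dots,\tau\}$, repeatedly split the current interval as evenly as possible and keep the part that contains $t$. This takes at most $\Lambda$ steps.

Consider a step that splits an interval of size $l$ into $I'$ and $I''$. The mean of $f$ changes by at most the difference between its means on $I'$ and $I''$. We have $|I'||I''|\ge(l-1)^2/4$. By Jensen's inequality, the squared change is therefore at most

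$$\frac1{|I'||I''|}\sum_{s\in I',\,s'\in I''}(f^s-f^{s'})^2\le4\sum_{s\in I',\,s'\in I''}\frac{(f^s-f^{s'})^2}{(s-s')^2}.$$

No pair occurs in two steps. By Cauchy–Schwarz, $f^t$ is within $2\sqrt{\Lambda F}$ of the overall mean. The same is true of $f^0$. ∎

Remove the last round of an epoch. On the remaining rounds $1,\dots,\tau$ we have $P+Q\le3\Gamma$. Also,

$$h^2(y^t,y^s)\le2\,\mathrm{KL}(x^t\|y^t)+2\,\mathrm{KL}(x^t\|y^s).$$

Combining these facts with (8) gives

$$\sum_{0\le s<t\le\tau}\frac{h^2(y^t,y^s)}{(t-s)^2}\le96\Gamma,\qquad\sum_{t=1}^\tau h^2(x^t,y^t)\le3\Gamma. \tag{11}$$

Apply Lemma 5 to $\sqrt{y^t(a)}$ and sum over $a$. This gives $\sum_a\max_{t\le\tau}y^t(a)=O(\Lambda^3)$. By the second part of (11), the same bound holds for $x$. The two parts of (11) also give $\sum_{t=2}^\tau h^2(x^t,x^{t-1})=O(\Lambda^2)$.

The removed round and the restart add $O(1)$ to each of these bounds. Summing over epochs, and now letting $t$ range over all $T$ rounds, we obtain

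$$\sum_a\max_tx^t(a)=O(\Lambda^4),\qquad\sum_{t=2}^Th^2(x^t,x^{t-1})=O(\Lambda^3). \tag{12}$$

Finally,

$$|x^t(a)-x^{t-1}(a)|\le2\sqrt{\max_sx^s(a)}\;\Big|\sqrt{x^t(a)}-\sqrt{x^{t-1}(a)}\Big|.$$

Cauchy–Schwarz over $a$, together with (12), yields $\sum_a\|x(a)\|_V=O(\Lambda^4)$.

**Prediction bound.** If $\mathcal E=0$, then every $P_r$ is zero and (9) suffices. Suppose that $\mathcal E>0$, and note that $\|e^t\|_\infty\le\mathcal E$.

Consider first the epochs with $\lambda_r\ge\mathcal E$. Since $\exp(-z)\le1-z+z^2$ for $|z|\le1$, the expression in (10) is at most $\sum_ax^t(a)e^t(a)^2/\mathcal E$. By (12), these epochs together contribute at most

$$\mathcal E\sum_a\max_tx^t(a)=O(\Lambda^4)\,\mathcal E$$

to $\sum_r\lambda_rP_r$.

For an epoch with $\lambda_r<\mathcal E$, the stopping rule and (10) give $\lambda_rP_r\le3\Gamma\lambda_r+2\mathcal E$. These terms sum to $O(\Lambda^2)\,\mathcal E$.

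Substituting both bounds into (9) gives $R^T\le\Gamma\lambda_0+O(\Lambda^4)\,\mathcal E$, which completes the proof of Theorem 2. ∎
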